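# Definable Attention: Quasi-Linear Multiplication by Every Definable Relation over Finite Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured masks give linear attention selective access to a long context, provided that one can multiply by the mask quickly. SMat-Attention routes queries to keys through point–hyperplane incidences over a finite field, with a cost exponent that grows with the VC dimension. We ask which finite-field routing rules can be applied quickly, and show that every rule with a fixed description can. For any fixed first-order formula, the bipartite graph it defines over $\mathbb F_q$ can be multiplied by a vector of $\beta$-bit integers in time $N\beta\operatorname{polylog}q$, where $N$ is the number of vertices. The algorithm is exact and deterministic, needs no preprocessing, and assumes no symmetry or smoothness. For a hypersurface $P(x,y)=0$ with $D$-dimensional labels, the best general bound was $\widetilde O(N^{2-1/D})$. As a consequence, SMat-Attention has linear-time prefill and constant-time decoding under every such routing rule. We also construct causal masks with exactly $k$-wise independent entries that can be decoded in amortized time $\operatorname{poly}(k,\log T)$ per token on sequences of length $T$. The proof turns a recurrence from $p$-adic point counting into a butterfly algorithm.

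## 1 Introduction

Attention lets each token read from the tokens before it, at a cost quadratic in the sequence length $T$ (Vaswani et al., 2017). With a finite-dimensional feature map, masked attention reduces to multiplying the mask by a few vectors (Katharopoulos et al., 2020; Choromanski et al., 2022). Efficient architectures therefore use matrices with known fast algorithms. Examples are Toeplitz matrices (Poli et al., 2023), semiseparable matrices (Dao and Gu, 2024) and hierarchical matrices (Guo et al., 2025).

Anand et al. (2026) proposed finite geometry as another source of masks. In their SMat-Attention, keys are labeled by points over $\mathbb F_q$, queries are labeled by hyperplanes, and each query reads the keys on its hyperplane. They measure the richness of the mask by its VC dimension $d$ and evaluate it in $O(T^{2-3/d}+T)$ work. Their broader aim is to understand how much computation a rich access pattern requires.

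VC dimension alone gives a discouraging answer. An $N\times N$ matrix of VC dimension $d$ can be applied in $\widetilde O(N^{2-1/d})$ time after $\widetilde O(N^2)$ preprocessing (Anand et al., 2025). Abboud et al. (2026) show that the saving over unrestricted online matrix–vector multiplication cannot exceed $N^{1/d+O(1/d^2)}$. Hyperplanes escape this limit because the Fourier transform applies to them. For a general polynomial condition $P(x,y)=0$ no such symmetry is available, and the VC bounds do no better than listing the incidences. This leads to our question: *which routing rules over a finite field can be applied in time close to the number of labels?*

We prove that every rule given by a fixed formula can.

1. **All definable relations are fast.** Any relation built from polynomial equations, Boolean connectives and quantifiers can be applied exactly in time quasi-linear in the number of labels, over every finite field (Theorem 2). This is optimal up to logarithmic factors. The underlying algorithm handles matrices of point counts and depends only polynomially on the degree (Theorem 1).
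2. **Attention inherits these bounds.** At the scaling of SMat-Attention, every definable rule has linear-time forward and backward passes and constant-time decoding (Theorem 3). A dyadic version applies such rules at every distance, with polylogarithmic amortized decoding time (Theorem 4).
3. **Fast masks can look random.** There are causal masks with exactly $k$-wise independent entries and total cost $T\operatorname{poly}(k,\log T)$. For polylogarithmic $k$, they shatter every set of $(1-o(1))\log_2T$ distant keys, while any method that only adds states needs $\Omega(T^2/\log^2T)$ operations (Theorem 5).

The main tool is a variant of the deformation recurrence that Harvey (2015) introduced to count points on a single variety. We use it to compute arbitrarily weighted counts on a whole family of varieties at once. Appendix A describes what is taken from earlier work.

## 2 Preliminaries

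**Finite-feature attention.** Token $i$ has nonnegative query and key features $\phi_i,\psi_i$ of dimension $r$. It also has a value vector $\bar v_i$ of dimension $d_v+1$, whose last coordinate is $1$. Its *state* is $\mathbf Z_i=\psi_i\bar v_i^\top$, which has $\sigma=r(d_v+1)$ entries. Under a mask $\mathbf M\in\{0,1\}^{T\times T}$, the augmented output is

$$
\bar o_i=\phi_i^\top\sum_j\mathbf M_{ij}\mathbf Z_j. \tag{1}
$$

Dividing by the last coordinate gives the attention output.

**VC dimension of a mask.** A set of columns is *shattered* if every $0/1$ pattern on it occurs in some row. The VC dimension is the largest size of a shattered set, and is at most $\log_2T$.

**Definable relations.** A *formula* is built from polynomial equations with integer coefficients using $\wedge,\vee,\neg,\exists,\forall$. A *template* is a triple of formulas $\varphi_X(x;\pi)$, $\varphi_Y(y;\pi)$, $\varphi_C(x,y;\pi)$, where $x,y,\pi$ are tuples of variables. A field $\mathbb F_q$ and a value of the parameter $\pi$ determine

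$$
X=\{x:\varphi_X(x;\pi)\},\qquad Y=\{y:\varphi_Y(y;\pi)\},\qquad \mathbf C_{xy}=\mathbf 1[\varphi_C(x,y;\pi)].
$$

We call $\mathbf C\in\{0,1\}^{X\times Y}$ a *definable relation* on $N=|X|+|Y|$ labels. Polynomial coefficients can be placed in $\pi$, so they may depend on the input.

**Cost model.** We count operations on a RAM with words of logarithmic length. The field $\mathbb F_q$ is given by an irreducible polynomial over its prime field $\mathbb F_p$. The template, or the number of variables, is fixed. Implied constants and the exponents in $\operatorname{poly}$ and $\operatorname{polylog}$ may depend on it.

In statements about attention, features and values are fixed-point numbers with $O(\log T)$ bits, which we scale to integers. We assume $q,\sigma\le T^{O(1)}$ and exclude the cost of computing features and labels. All outputs (1) are computed exactly.

We write $[w^v]A$ for the coefficient of the monomial $w^v$ in $A$, and $|v|$ for the sum of the coordinates of $v$. Intervals of exponents consist of integers.

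## 3 Definable Attention

**Block form.** We keep the layout of SMat-Attention and change its routing rule. Each of the $n$ distant keys has a profile in $Y$, and each of the $m=T-n$ recent queries has a type in $X$. These labels may depend on token content. With $\mathbf L_s$ the lower-triangular all-ones matrix of order $s$, the mask is

$$
\mathbf M=\begin{pmatrix}\mathbf L_n&\mathbf 0\\ \mathbf G&\mathbf L_m\end{pmatrix},
\qquad \mathbf G_{ij}=\mathbf C_{\operatorname{type}(i),\operatorname{prof}(j)}. \tag{2}
$$

Once the distant states have been pooled by profile, the only expensive step is multiplication by $\mathbf C$. We call this step *tabulation*. Our two main theorems concern it.

**Theorem 1 (Counting kernels).** *Fix $D\ge1$ and $c\ge0$. Let $P(x,y,z)$ be a polynomial over $\mathbb F_q$ of degree at most $\Delta\ge1$, where $x$ and $y$ have $D$ coordinates and $z$ has $c$. Given $P$ and a function $f:\mathbb F_q^D\to\mathbb Z$ with $\beta$-bit values, a deterministic algorithm computes all the integers*

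$$
g(x)=\sum_{y\in\mathbb F_q^D}\#\{z\in\mathbb F_q^c:P(x,y,z)=0\}\,f(y),\qquad x\in\mathbb F_q^D,
$$

*in time $q^D\beta\operatorname{poly}(\Delta,\log q)$.*

For $c=0$ the kernel is $\mathbf 1[P(x,y)=0]$. The witness variables $z$ do not affect the exponent of $q$, and this is what allows us to handle quantifiers.

**Theorem 2 (Definable relations).** *Fix a template. Given $\mathbb F_q$, the parameter $\pi$, lists of $X$ and $Y$, and a vector $f\in\mathbb Z^Y$ with $\beta$-bit entries, a deterministic algorithm computes $\mathbf Cf\in\mathbb Z^X$ in time $N\beta\operatorname{polylog}q$.*

The proofs are in Appendices C and D.

**Examples.** The theorems cover:

- incidences between points and any bounded-degree family of varieties;
- intersection graphs of such families;
- the random algebraic graphs of Bukh (2015);
- the dense $p\times p$ matrix of Legendre symbols of any bounded-degree $P(x,y)$, since that symbol equals $\#\{z:z^2=P(x,y)\}-1$.

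They also cover masks $\eta(P(x,y))$ for an arbitrary lookup table $\eta:\mathbb F_q\to\{0,1\}$, at the price of one extra dimension. To see this, apply Theorem 1 to the polynomial $P(x,y)-t$ and the weights $f(y)\eta(t)$. The time is quasi-linear in $q^{D+1}$, which is the sequence length at the SMat scaling.

**The role of the degree.** Every Boolean $q^D\times q^D$ matrix is the zero pattern of a polynomial of degree less than $2Dq$. By counting, most such matrices require Boolean circuits of size $q^{2D-o(1)}$. Some polynomial dependence on $\Delta$ is therefore necessary. For a fixed number of variables, the degree moves the cost from quasi-linear to that of an arbitrary mask.

### 3.1 Fast tabulation

**From incidences to coefficients.** To see the idea, take $q=p$ and $c=0$, and work modulo $p$. Since $\mathbf 1[P\ne0]=P^{p-1}$,

$$
\sum_y\mathbf 1[P(x,y)\ne0]f(y)=\sum_v\hat f(v)\,[y^v]P(x,y)^{p-1},
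\qquad \hat f(v)=\sum_yf(y)y^v.
$$

One Fourier transform gives the moments $\hat f$, and another evaluates the resulting polynomial at every $x$. Between the two, we must combine about $p^D$ polynomials, each with about $p^D$ terms, without writing them down.

We solve this problem in general form. Let $S$ be a commutative ring, and let $A\in S[x_1,\dots,x_D,w_1,\dots,w_b]$ have degree at most $\Delta$. Given $s\ge1$ and scalars $a_v\in S$, the goal is to compute

$$
g=\sum_{v}a_v\,[w^v]A^s\ \in S[x]. \tag{3}
$$

**Movable windows.** Choose $e\in\{\Delta+b+1,\Delta+b+2\}$, add a variable $w_0$, and put

$$
F=w_0^{\,e-b}w_1\cdots w_b\,A\!\left(x,\frac{w_1}{w_0},\dots,\frac{w_b}{w_0}\right),
\qquad W=w_0^e+\dots+w_b^e.
$$

Both polynomials are homogeneous of degree $e$ in $w_0,\dots,w_b$, and $F$ is divisible by $w_0w_1\cdots w_b$. For $0\le j\le s$ and $u\in\mathbb Z^{b+1}$, let

$$
\gamma_j(u)=[w^u]\,W^jF^{s-j}\in S[x].
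$$

This is zero if $u$ has a negative coordinate.

Let $h=(b+1)e$ and $\mathcal T=\{t\in\mathbb N^{b+1}:|t|=h\}$. For $v\in\mathbb Z^b$, define the *window* at $v$ to be the column vector

$$
\Gamma_j(v)=\big(\gamma_j(\bar v-t)\big)_{t\in\mathcal T},
\qquad \bar v=\big((e-b)s+h-|v|,\ v_1+s,\dots,v_b+s\big).
$$

A window has $\operatorname{poly}(\Delta)$ entries. The entry of $\Gamma_0(v)$ at $t^*=(h,0,\dots,0)$ is $[w^v]A^s$. At the other end, the entries of $\Gamma_s(v)$ are coefficients of $W^s$, so each is a multinomial coefficient or zero. Each step from $j$ to $j+1$ lets us move the window in a direction of our choice.

**Lemma 1 (Moving a window).** *For $0\le j<s$, $v\in\mathbb Z^b$ and $\varepsilon\in\{0,1\}^b$, there is an explicit matrix $Q_j(v,\varepsilon)\in S[x]^{\mathcal T\times\mathcal T}$, with entries of degree at most $\Delta$, such that*

$$
e(j+1)\,\Gamma_j(v)=Q_j(v,\varepsilon)\,\Gamma_{j+1}(v-\varepsilon).
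$$

**Merging windows.** We move all windows in a dyadic box to its corner, where their coefficient vectors can be added. Suppose the indices $v$ fill a $D$-dimensional box of side about $s$. After $\ell$ rounds, about $(s/2^\ell)^D$ windows remain. Their coefficients have degree about $2^\ell$ in $D$ variables, and hence about $2^{\ell D}$ terms. The total size therefore stays near $s^D$ in every round.

> **Algorithm 1: Window merging** (returns $e^ss!\,g$)
>
> 1. For each input index $v$, let $\rho_0(v)$ be the row vector with $a_v$ in position $t^*$ and zeros elsewhere. Set $L=\lfloor\log_2(s+1)\rfloor$.
> 2. For $\ell=0,\dots,L-1$, initialize $\rho_{\ell+1}$ to zero. For each $v$ stored in $\rho_\ell$, write $v=v^++2^\ell\varepsilon$ with $v^+\in2^{\ell+1}\mathbb Z^b$ and $\varepsilon\in\{0,1\}^b$, and update
> $$\rho_{\ell+1}(v^+)\mathrel{+}=\rho_\ell(v)\prod_{i=0}^{2^\ell-1}Q_{2^\ell-1+i}(v-i\varepsilon,\varepsilon).$$
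> 3. Return $\displaystyle\sum_v\rho_L(v)\Big(\prod_{j=2^L-1}^{s-1}Q_j(v,0)\Big)\Gamma_s(v)$.
>
> Matrix products are ordered by increasing index and evaluated by balanced product trees.

**From residues to integers.** Three further steps give Theorem 1. We work modulo a power of $p$ large enough to determine the integer answer. For $q=p^\kappa$, we process the $\kappa$ base-$p$ digits of the exponent one at a time, using Algorithm 1 for each. Finally, summing over a witness variable cancels all but a few of its exponents, so witnesses add few windows.

### 3.2 Prefill and decoding

**Theorem 3 (Attention with a definable mask).** *Fix a template, and let $\mathbf M$ have the form (2). The forward and backward passes take time*

$$
O(T\sigma)+N\sigma\operatorname{polylog}T.
$$

*After the distant block has been tabulated, each token is decoded in time $O(\sigma)$ from a cache of $|X|+1$ states.*

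SMat-Attention uses $N=\Theta(T^{1-1/d})$ labels for a fixed $d$. At this scaling, both passes take $O(T\sigma)$ time for every definable routing rule.

### 3.3 Routing at every distance

The block form routes only the pairs that cross one boundary. To route all pairs, we use a dyadic partition like that of log-linear attention (Guo et al., 2025).

Let $T$ be a power of two, and number the positions $0,\dots,T-1$. A *level-$\ell$ block* is an aligned interval of length $2^{\ell+1}$, with its first half as keys and its second half as queries. Every pair $j<i$ is a key–query pair of exactly one block.

A *dyadic mask* is a causal mask with unit diagonal that equals $\mathbf C_{\operatorname{type}(i),\operatorname{prof}(j)}$ on each block. The field, parameters and label maps may vary between blocks. A block's relation must be known when the block starts, and a token's labels must be known when the token arrives.

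**Theorem 4 (Streaming decoding).** *Fix a template. Suppose every level-$\ell$ block of a dyadic mask uses at most $N_\ell=O(2^\ell)$ labels. Then the forward pass, the backward pass and autoregressive decoding each take total time $T\sigma\operatorname{polylog}T$. Between tabulations, the decoder stores $O(\sum_\ell N_\ell)$ states.*

### 3.4 Masks with independent entries

Because Theorem 1 is polynomial in the degree, it also applies to random polynomials of growing degree.

**Theorem 5 (Random masks).** *Let $T=2^\Lambda$ and $k\ge2$. There is a distribution on causal masks with unit diagonal whose entries below the diagonal are $k$-wise independent unbiased bits. Sampling a mask takes time $T\operatorname{poly}(k,\log T)$. For every mask in the support, the forward pass, the backward pass and autoregressive decoding each take total time $T\sigma\operatorname{poly}(k,\log T)$.*

*If $k\ge2\Lambda^3$, then with probability $1-o(1)$ as $T\to\infty$:*

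1. *every set of $\lfloor\Lambda-2\log_2\Lambda\rfloor-5$ keys among the first $T/2$ is shattered;*
2. *every circuit that multiplies by the mask using only additions has size $\Omega(T^2/\log^2T)$.*

These masks can thus select any subset of any set of distant keys of nearly the largest possible size. Pooling, prefix scans and biclique decompositions use only additions, so they cannot evaluate these masks efficiently. Theorems 3–5 are proved in Appendix E.

## 4 Conclusion and Future Work

Every routing rule with a fixed first-order description over finite fields can be applied in time quasi-linear in the number of labels. The label dimension, the VC dimension and the presence of quantifiers affect only logarithmic factors.

The results are asymptotic. The logarithmic factors are large, and we have not implemented the algorithms. They use exact modular arithmetic on fixed-point inputs, and we do not know whether the same matrices have quasi-linear linear circuits over $\mathbb R$. The cost also depends on the size of the label space, so it is quasi-linear in $T$ only when $N=\widetilde O(T)$. It remains open to handle much larger label spaces, or a single general relation across the whole causal triangle, at a similar cost.

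---

**Outline of the Appendices.**

- Appendix A discusses related work.
- Appendix B collects standard facts about arithmetic modulo prime powers.
- Appendix C proves Lemma 1 and Theorem 1.
- Appendix D proves Theorem 2.
- Appendix E proves the results on attention.

## A Related Work

**VC dimension and structured multiplication.** Cardinal et al. (2026) obtain the bound $\widetilde O(N^{2-1/d})$ for matrices whose rows have $O(t^d)$ traces on any $t$ columns. For a bounded-degree hypersurface with $D$-dimensional labels, this condition holds with $d=D$ (Rónyai et al., 2001). The resulting exponent $2-1/D$ is also the one obtained by listing the nonzero entries. Theorem 1 lowers it to $1$. The hard instances of Abboud et al. (2026) are made by deleting arbitrary entries from a structured matrix, which does not preserve definability.

**Fourier methods.** Fast algorithms for hyperplane sums through the Fourier transform are classical; see Matúš and Flusser (1993) for the finite Radon transform in the plane. Cayley graphs of abelian groups are fast for the same reason. Hadamard matrices already show that large VC dimension is compatible with fast multiplication. Our contribution is an algorithm for the whole definable class. We know of no earlier quasi-linear algorithm even for the Legendre symbols of a general bivariate polynomial.

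**Point counting.** Harvey (2015, Theorem 4.1) deforms powers of a diagonal form into powers of an arbitrary form while tracking a bounded set of coefficients. Lemma 1 is a variant of that recurrence, arranged so that the direction can be chosen at each step. Controlled reduction (Costa et al., 2019) also moves bounded sets of monomials along lattice paths. Teichmüller lifts, modulus amplification and the factorization by base-$p$ digits all appear in Harvey's trace formula. These methods count points on a given variety. We keep the query label symbolic and merge the paths of all coefficients along a dyadic tree, which gives $q^D$ weighted counts in time $\widetilde O(q^D)$.

**Fast transforms.** Product trees for recurrences with a single index underlie the algorithms of Driscoll et al. (1997) and De Sa et al. (2018). Trading resolution in one variable for resolution in another is the principle behind butterfly algorithms for oscillatory integrals (Candès et al., 2009) and the power series composition of Kinoshita and Li (2024). Algorithm 1 applies this principle to exponents.

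**Random matrices with fast products.** Trapdoored matrices (Braverman and Newman, 2025) are pseudorandom over a finite ring under cryptographic assumptions. Theorem 5 gives limited independence unconditionally, with Boolean entries and products over $\mathbb Z$. Its use of random polynomials to obtain independence is standard.

## B Auxiliary Lemmas

Over any commutative ring, two polynomials of degree at most $n$ in $D$ variables can be multiplied in $n^D\operatorname{polylog}(2n)$ ring operations. This follows from Kronecker substitution and the univariate algorithm of Cantor and Kaltofen (1991).

Write $q=p^\kappa$ and $\mathbb F_q=\mathbb Z[\theta]/(p,\mathfrak m(\theta))$, with $\mathfrak m$ monic of degree $\kappa$. For $\lambda\ge1$, put

$$
R_\lambda=\mathbb Z[\theta]/(p^\lambda,\mathfrak m(\theta)).
$$

This ring is a free $\mathbb Z/p^\lambda$-module with basis $1,\theta,\dots,\theta^{\kappa-1}$. An element is a unit exactly when its residue in $\mathbb F_q$ is nonzero. Ring operations and inversion of units take time $\operatorname{poly}(\lambda,\log q)$.

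The *Teichmüller lift* of $\xi\in\mathbb F_q$ is $\tau(\xi)=\tilde\xi^{\,q^\lambda}$, where $\tilde\xi\in R_\lambda$ is any lift of $\xi$. The choice of lift does not matter, because elements congruent modulo $p$ have equal $p^\lambda$-th powers in $R_\lambda$. It follows that $\tau$ is multiplicative, $\tau(\xi)\equiv\xi\pmod p$, and $\tau(\xi)^q=\tau(\xi)$. We apply $\tau$ coordinatewise and use the convention $0^0=1$. Let $\zeta$ be the Teichmüller lift of a generator of $\mathbb F_q^\times$.

**Lemma 2 (Power sums).** *For $i\ge0$, the sum $\Sigma(i)=\sum_{\xi\in\mathbb F_q}\tau(\xi)^i$ equals $q$ if $i=0$, equals $q-1$ if $i$ is a positive multiple of $q-1$, and is zero otherwise.*

*Proof.* The first two cases are immediate. In the third, $\zeta^i\Sigma(i)=\Sigma(i)$ and $\zeta^i-1$ is a unit. ∎

**Lemma 3 (Transforms).** *For $J\ge1$, each of the following takes time $q^D\operatorname{poly}(J,\lambda,\log q)$:*

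1. *given $f:\mathbb F_q^D\to R_\lambda$, computing $\hat f(v)=\sum_yf(y)\tau(y)^v$ for all $v\in[0,Jq]^D$;*
2. *evaluating a polynomial in $R_\lambda[x_1,\dots,x_D]$ of degree at most $Jq$ on $\tau(\mathbb F_q)^D$.*

*Proof.* The identity $\tau(\xi)^q=\tau(\xi)$ reduces all exponents to $[0,q-1]$. The two tasks then amount to applying the $D$-th Kronecker power of the $q\times q$ matrix $(\tau(\xi)^u)_{\xi,u}$, or its transpose. This takes $Dq^{D-1}$ products with that matrix.

Treat the row $\xi=0$ and the column $u=0$ directly. The remaining entries have the form

$$
\zeta^{iu}=\zeta^{-\binom i2}\,\zeta^{\binom{i+u}2}\,\zeta^{-\binom u2},
$$

so each product reduces to one polynomial multiplication of degree $O(q)$ (Bluestein, 1970). A generator of $\mathbb F_q^\times$ can be found in time $q\operatorname{polylog}q$ by factoring $q-1$ and testing each element. ∎

The next lemma is standard modulus amplification; see Beigel and Tarui (1994).

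**Lemma 4 (Amplification).** *There are integers $\omega_\lambda,\dots,\omega_{2\lambda-1}$, computable in time $\operatorname{poly}(\lambda)$, such that for $t\in R_\lambda$ the sum $\sum_j\omega_jt^j$ is $0$ if $t\equiv0\pmod p$ and is $1$ if $t\equiv1\pmod p$.*

*Proof.* Expand the polynomial

$$
\omega(t)=\sum_{i=\lambda}^{2\lambda-1}\binom{2\lambda-1}{i}t^i(1-t)^{2\lambda-1-i}.
$$

It is divisible by $t^\lambda$. By the binomial theorem, $1-\omega(t)$ is divisible by $(1-t)^\lambda$. ∎

## C Tabulation Proofs

### C.1 Moving and merging windows

*Proof of Lemma 1.* Write $F=\sum_\alpha F_\alpha(x)w^\alpha$. Every $\alpha$ that occurs has $|\alpha|=e$ and all coordinates at least $1$, and $\deg F_\alpha\le\Delta$.

For $0\le i\le b$, let $\delta_i$ be the $i$-th unit vector and let $\partial_i=w_i\,\partial/\partial w_i$. The product rule gives

$$
\partial_i\big(W^{j+1}F^{s-j}\big)
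=e(j+1)\,w_i^e\,W^jF^{s-j}+(s-j)\,W^{j+1}F^{s-j-1}\,\partial_iF.
$$

Take the coefficient of $w^{u+e\delta_i}$ on both sides. The operator $\partial_i$ multiplies each monomial by its exponent of $w_i$, so the left side contributes

$$
(u_i+e)\sum_\alpha F_\alpha\,\gamma_{j+1}(u+e\delta_i-\alpha).
$$

On the right, $\partial_iF=\sum_\alpha\alpha_iF_\alpha w^\alpha$. Hence, for every $u\in\mathbb Z^{b+1}$ and every $i$,

$$
e(j+1)\,\gamma_j(u)=\sum_\alpha\big(u_i+e-(s-j)\alpha_i\big)F_\alpha\,\gamma_{j+1}(u+e\delta_i-\alpha). \tag{4}
$$

Now fix $t\in\mathcal T$, and set $u=\bar v-t$ and $v'=v-\varepsilon$. Since $|t|=(b+1)e$, some coordinate satisfies $t_i\ge e$. Apply (4) with the first such $i$. Each index on the right side equals $\bar v'-t'$, where

$$
t'=(t-e\delta_i)+\alpha+(\bar v'-\bar v).
$$

The first summand is nonnegative. Every coordinate of $\alpha$ is at least $1$, and every coordinate of $\bar v'-\bar v=(|\varepsilon|,-\varepsilon)$ is at least $-1$. Thus $t'\ge0$. Also $|t'|=h$, so $t'\in\mathcal T$.

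Equation (4) therefore expresses entry $t$ of $e(j+1)\Gamma_j(v)$ in terms of entries of $\Gamma_{j+1}(v')$. Its coefficients form row $t$ of $Q_j(v,\varepsilon)$. ∎

**Lemma 5 (Coefficient sums).** *Let $b=D+c$, let $A\in R_\lambda[x,w]$ have degree at most $\Delta$, and let $1\le s\le2\lambda(p-1)$. Suppose the scalars $a_v\in R_\lambda$ are indexed by $[0,\Delta s]^D\times E$, where $E\subseteq[0,\Delta s]^c$ is nonempty. Then the polynomial (3) can be computed in time*

$$
p^D\,|E|\operatorname{poly}(\Delta,\lambda,\log q).
$$

*Proof.* **Correctness.** Over any commutative ring, Algorithm 1 maintains the identity

$$
e^jj!\,g=\sum_v\rho_\ell(v)\,\Gamma_j(v),\qquad j=2^\ell-1. \tag{5}
$$

For $\ell=0$ this holds by the choice of $t^*$. To pass from $\ell$ to $\ell+1$, apply Lemma 1 to each term $2^\ell$ times, in that term's direction $\varepsilon$. This moves its window from $v$ to $v^+$. The scalar factors on the left of Lemma 1 do not depend on $v$ or $\varepsilon$, so all terms acquire the same factor, and (5) holds for $\ell+1$. All these steps are allowed because $2^L-1\le s$.

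Step 3 advances to $j=s$ with $\varepsilon=0$, so it returns $e^ss!\,g$.

**Cost.** Since $2^\ell\le2s$, the number of windows stored at level $\ell$ is at most

$$
|E|\,(\Delta s/2^\ell+1)^D\le|E|\,(3\Delta s/2^\ell)^D.
$$

Each window requires a product of at most $2^\ell$ matrices of order $|\mathcal T|=\operatorname{poly}(\Delta)$. This includes Step 3, because $s<2^{L+1}-1$.

At height $i$, the product tree performs at most $2^{\ell-i}$ matrix products, with entries of degree at most $\Delta2^i$. Since $D\ge1$, we have $2^{\ell-i}2^{iD}\le2^{\ell D}$. The whole tree therefore takes $2^{\ell D}\operatorname{poly}(\Delta,\log2s)$ ring operations. The entries of $\rho_\ell(v)$ have degree less than $\Delta2^\ell$, so multiplying by this vector has the same bound.

Summing over windows and levels gives $|E|\,s^D\operatorname{poly}(\Delta,\log2s)$ ring operations. Step 3 also needs $|E|\operatorname{poly}(\Delta)$ multinomial coefficients. Each can be computed over $\mathbb Z$ in time $s\operatorname{polylog}(2s)$, using product trees for the factorials.

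**Division.** One of the two consecutive choices of $e$ is coprime to $p$, and we use that one. Lift $A$ and the $a_v$ to $R_{3\lambda}$, without increasing the degree of $A$, and run Algorithm 1 there. Write $e^ss!=p^\nu u$ with $p\nmid u$. Legendre's formula gives $\nu\le s/(p-1)\le2\lambda$. Dividing the output by $p^\nu$ and by the unit $u$ recovers the lifted sum modulo $p^{3\lambda-\nu}$. This determines $g$ modulo $p^\lambda$. Finally, $s\le2\lambda p$ gives the stated time. ∎

### C.2 Arbitrary finite fields

We prove a version of Theorem 1 with a monomial weight on the witnesses, which Appendix D needs.

**Lemma 6 (Weighted transform).** *Let $D,c,P,\Delta$ be as in Theorem 1. Given $\mu\in[0,q-1]^c$ and $f:\mathbb F_q^D\to R_\lambda$, the values*

$$
\sum_{y\in\mathbb F_q^D}\ \sum_{z\in\mathbb F_q^c}\mathbf 1[P(x,y,z)\ne0]\,\tau(z)^\mu f(y)\ \in R_\lambda
$$

*can be computed for all $x\in\mathbb F_q^D$ in time $q^D\operatorname{poly}(\Delta,\lambda,\log q)$.*

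*Proof.* **Lifting the indicator.** Write $w=(y,z)$ and $b=D+c$. For $0\le i<\kappa$, raise the coefficients of $P$ to the power $p^i$, and lift the result to a polynomial $A_i\in R_\lambda[x,w]$ of degree at most $\Delta$. With powers of tuples taken coordinatewise, put

$$
\Phi(x,w)=\prod_{i=0}^{\kappa-1}A_i\big(x^{p^i},w^{p^i}\big).
$$

Modulo $p$, the $i$-th factor is $P^{p^i}$. Hence $\Phi^{p-1}\equiv P^{q-1}\pmod p$. By Lemma 4, at every point $(x,w)$ over $\mathbb F_q$,

$$
\mathbf 1[P(x,w)\ne0]=\sum_{j=\lambda}^{2\lambda-1}\omega_j\,\Phi(\tau(x),\tau(w))^{(p-1)j}\quad\text{in }R_\lambda.
$$

We treat each $j$ separately. Set $s=(p-1)j$ and $J=\Delta j$, so that $\deg\Phi^s\le J(q-1)$. By Lemma 3(2), it suffices to compute the polynomial

$$
g(x)=\sum_{y,z}\tau(z)^\mu f(y)\,\Phi(x,\tau(y),\tau(z))^s
=\sum_{u\in\mathbb N^b}H_0(u)\,[w^u]\Phi^s.
$$

Here $H_0$ is zero outside $[0,J(q-1)]^b$, and inside that box

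$$
H_0(u)=\hat f(u_1,\dots,u_D)\prod_{l=1}^c\Sigma(u_{D+l}+\mu_l).
$$

Lemmas 2 and 3(1) provide these weights.

**Removing one digit.** For $0\le i\le\kappa$, let

$$
B_i(u)=[w^u]\prod_{l=i}^{\kappa-1}A_l\big(x^{p^l},w^{p^{l-i}}\big)^s.
$$

Then $B_0(u)=[w^u]\Phi^s$ and $B_\kappa(u)=\mathbf 1[u=0]$. Separating the first factor gives

$$
B_i(u)=\sum_{\substack{u',v\in\mathbb N^b\\ pu'+v=u}}\Big([w^v]A_i\big(x^{p^i},w\big)^s\Big)B_{i+1}(u').
$$

For $u'\in\mathbb N^b$, define $H_{i+1}(u')\in R_\lambda[x]$ by

$$
H_{i+1}(u')=\sum_{v\in[0,J(p-1)]^b}H_i(pu'+v)\,[w^v]A_i\big(x^{p^i},w\big)^s. \tag{6}
$$

The range of $v$ includes all nonzero coefficients, because $\Delta s=J(p-1)$. It follows that $\sum_uH_i(u)B_i(u)$ does not depend on $i$. Therefore $g=H_\kappa(0)$.

**Degrees and supports.** Step (6) increases the degree in $x$ by at most $J(p-1)p^i$. Thus

$$
\deg H_i(u)\le J(p^i-1).
$$

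Let $E_i$ be the set of $a\in\mathbb N^c$ such that, for each $l$, there is an integer $n_l\in[0,J(q-1)]$ with

$$
n_l\equiv-\mu_l\pmod{q-1},\qquad 0\le n_l-p^ia_l\le J(p^i-1).
$$

There are at most $J+1$ choices of $n_l$, and at most $J$ choices of $a_l$ for each. So $|E_i|\le(J+1)^{2c}$, and $E_i$ can be listed directly.

We claim that $H_i$ is supported on

$$
U_i=[0,Jq/p^i]^D\times E_i.
$$

For $i=0$ this follows from Lemma 2. If $H_{i+1}(u')\ne0$, then $u=pu'+v$ lies in $U_i$ for some $v\in[0,J(p-1)]^b$. The first $D$ coordinates of $u'$ are then at most $Jq/p^{i+1}$. For the other coordinates,

$$
n_l-p^{i+1}u'_{D+l}=(n_l-p^iu_{D+l})+p^iv_{D+l}\in[0,J(p^{i+1}-1)].
$$

This proves the claim.

**Cost.** Evaluate (6) separately for each $u'\in U_{i+1}$ and each monomial $x^\alpha$ of degree at most $J(p^i-1)$. For each such pair, apply Lemma 5 to $A_i$ with the scalars

$$
a_v=[x^\alpha]H_i(pu'+v).
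$$

These are supported on $[0,\Delta s]^D\times E$ for a set $E$ with $|E|\le|E_i|$. Substitute $x^{p^i}$ for $x$ in the output, multiply by $x^\alpha$, and add the resulting terms to $H_{i+1}(u')$. There are at most $(\Delta s+1)^D$ such terms.

Up to factors $\operatorname{poly}(\Delta,\lambda,\log q)$, there are $(q/p^{i+1})^D$ choices of $u'$ and $p^{iD}$ choices of $\alpha$, and each call costs $p^D$. The product of these three quantities is $q^D$. Summing over the $\kappa\le\log_2q$ digits and the $\lambda$ values of $j$ proves the lemma. ∎

*Proof of Theorem 1.* First suppose that $f$ takes values in $\{0,1\}$. Apply Lemma 6 with $\mu=0$ and $\lambda=(D+c)\kappa+1$. The sums being computed are integers in $[0,q^{D+c}]$, so their residues modulo $p^\lambda$ determine them. Subtracting them from $q^c\sum_yf(y)$ gives $g$.

For general $f$, split its positive and negative parts into binary digits. This gives at most $2\beta$ instances with values in $\{0,1\}$. Recombining the digits with carries costs $O(\beta\log q)$ per output. ∎

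## D Proofs for Definable Relations

We use two published results.

**Fact A** (Kiefe, 1976; see also Chatzidakis et al., 1992). *For every formula $\varphi(v)$, there is a Boolean combination of formulas $\exists t\,(G(v,t)=0)$, with $G\in\mathbb Z[v,t]$ and $t$ a single variable, that is equivalent to $\varphi$ in all sufficiently large finite fields.*

**Fact B** (Chatzidakis et al., 1992). *For every formula $\varphi(t,v)$, with $t$ a single variable, there is a constant $K_0$ with the following property. For every $\mathbb F_q$ and every $v$, the set $\{t\in\mathbb F_q:\varphi(t,v)\}$ has at most $K_0$ or at least $q/K_0$ elements.*

A nonzero polynomial $G(t)$ has a root in $\mathbb F_q$ exactly when $\gcd(G,t^q-t)\ne1$. By Fact A and repeated squaring, any fixed formula can therefore be evaluated at a point in time $\operatorname{polylog}q$.

For $P\in\mathbb Z[v,z]$, with $z$ a possibly empty tuple, write $n_P(v)=\#\{z:P(v,z)\ne0\}$, where $z$ ranges over tuples from $\mathbb F_q$.

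**Lemma 7 (Formulas as counts).** *For every formula $\varphi(v)$, there are integers $a_0\ge1$ and $a_1,\dots,a_m$, and integer polynomials $P_1,\dots,P_m$, such that in all sufficiently large finite fields,*

$$
a_0\,\mathbf 1[\varphi(v)]=\sum_{i=1}^ma_i\,n_{P_i}(v).
$$

*Proof.* View each $n_P$ as a function of both $q$ and $v$, and let $\mathcal A$ be the rational span of these functions. It contains $1$. It is closed under products, because $n_Pn_{P'}=n_{PP'}$ when the witness tuples are disjoint. The indicators in $\mathcal A$ are thus closed under Boolean operations. By Fact A, it suffices to treat $\exists t\,(G(v,t)=0)$.

Write $G=\sum_{i=0}^dG_i(v)t^i$. Its number of roots,

$$
\varrho(v)=\#\{t:1\ne0\}-\#\{t:G(v,t)\ne0\},
$$

belongs to $\mathcal A$. So does each indicator $\mathbf 1[G_i(v)=0]$. Unless all the $G_i(v)$ vanish, $\varrho(v)$ lies in $\{0,\dots,d\}$. Hence

$$
\mathbf 1[G(v,\cdot)\text{ has no root}]
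=\Big(1-\prod_{i=0}^d\mathbf 1[G_i(v)=0]\Big)\prod_{j=1}^d\Big(1-\frac{\varrho(v)}j\Big),
$$

which belongs to $\mathcal A$. Clearing denominators finishes the proof. ∎

The label sets may be much smaller than their ambient spaces. The next lemma gives them coordinates of the right dimension.

**Lemma 8 (Free coordinates).** *For every formula $\varphi(x_1,\dots,x_n;\pi)$, there are a constant $K$ and formulas $\varphi_I$, indexed by $I\subseteq\{1,\dots,n\}$, with the following property. For all $q$ and $\pi$, the sets $X_I$ they define partition the set $X$ defined by $\varphi$. Each nonempty $X_I$ has at least $q^{|I|}/K$ elements, and its projection to the coordinates in $I$ is at most $K$-to-one.*

*Proof.* We use induction on $n$. The case $n=0$ is trivial.

Project $X$ to its first $n-1$ coordinates, and take an integer $K_0$ as in Fact B. Let $X^-$ be the set of points whose fiber has between $1$ and $K_0$ elements. Let $X^+$ be the set of points whose fiber has more than $K_0$ elements. Both sets are defined by fixed formulas, and every fiber over $X^+$ has at least $q/K_0$ elements.

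Apply the induction hypothesis to $X^-$ and $X^+$. For $I\subseteq\{1,\dots,n-1\}$, let $X_I$ be the part of $X$ over $X^-_I$, and let $X_{I\cup\{n\}}$ be the part over $X^+_I$. Both properties hold after multiplying the larger of the two inductive constants by $K_0$. ∎

*Proof of Theorem 2.* As in Theorem 1, we may assume that $f$ takes values in $\{0,1\}$. We may also assume that $q$ exceeds a constant depending on the template, since otherwise the matrix has bounded size.

**Splitting the labels.** Partition $X$ and $Y$ by Lemma 8, with a common constant $K$. Classifying all labels takes time $N\operatorname{polylog}q$. There are $O(1)$ pairs of nonempty pieces, so it suffices to treat one pair $X',Y'$.

Write their points as $(x,x')$ and $(y,y')$, where $x$ and $y$ now denote the free coordinates. Let $D$ be the larger of the lengths of $x$ and $y$. Lemma 8 gives $q^D\le KN$. If $D=0$, both pieces have at most $K$ points and we evaluate the entries directly. Assume $D\ge1$.

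Let $\chi(x,x',y,y';\pi)$ say that $(x,x')\in X'$, that $(y,y')\in Y'$, and that $\varphi_C$ holds for this pair. We must compute

$$
g(x,x')=\sum_{y,y'}\mathbf 1[\chi]\,f(y,y').
$$

Apply Lemma 7 to $\chi$ to obtain $a_0,a_i,P_i$, and substitute the given value of $\pi$. Choose $\lambda=O(\log q)$ with $p^\lambda>a_0|Y|$. It suffices to find $a_0g$ in $R_\lambda$.

**Interpolating on fibers.** Let $V$ be a set of at most $K$ tuples over $\mathbb F_q$, and let $\xi\in V$. For each $\xi'\in V\setminus\{\xi\}$, choose a coordinate $i(\xi')$ in which $\xi'$ differs from $\xi$. Define

$$
L_{V,\xi}(w)=\prod_{\xi'\in V\setminus\{\xi\}}
\frac{w_{i(\xi')}-\tau(\xi'_{i(\xi')})}{\tau(\xi_{i(\xi')})-\tau(\xi'_{i(\xi')})}.
$$

The denominators are units in $R_\lambda$. This polynomial has degree less than $K$, equals $1$ at $\tau(\xi)$, and vanishes on the rest of $\tau(V)$.

Using these polynomials on each fiber $\{y':(y,y')\in Y'\}$, we compute functions $f_\mu$ with values in $R_\lambda$ such that

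$$
f(y,y')=\sum_{|\mu|<K}f_\mu(y)\,\tau(y')^\mu\qquad\text{on }Y'.
$$

Set $f_\mu(y)=0$ when the fiber is empty.

**Computing moments.** For $|\nu|<K$, let $m_\nu(x)=\sum_{x'}\tau(x')^\nu a_0\,g(x,x')$. Substituting the expansion of $f$, and then Lemma 7, gives

$$
m_\nu(x)=\sum_{|\mu|<K}\sum_ia_i
\sum_y\sum_{x',y',z}\mathbf 1[P_i\ne0]\,\tau(x')^\nu\tau(y')^\mu f_\mu(y).
$$

For fixed $\mu$ and $i$, the inner sum is an instance of Lemma 6 with witnesses $(x',y',z)$. If $x$ has fewer than $D$ coordinates, add unused ones. If $y$ has fewer, add unused ones and set $f_\mu$ to zero unless they all vanish. There are $O(1)$ instances of bounded degree, so the total time is $q^D\operatorname{polylog}q$.

**Recovering the outputs.** For the fiber $V=\{x':(x,x')\in X'\}$ and $\xi\in V$,

$$
a_0\,g(x,\xi)=\sum_{|\nu|<K}\big([w^\nu]L_{V,\xi}\big)\,m_\nu(x).
$$

This takes $O(1)$ ring operations per label. Since $q^D\le KN$, the theorem follows. ∎

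## E Prefill and Decoding Proofs

For any mask, let $\mathbf g_i$ be the gradient of the loss with respect to $\bar o_i$, given in fixed-point form. By (1), the gradients with respect to $\phi_i$ and $\mathbf Z_j$ are

$$
\Big(\sum_j\mathbf M_{ij}\mathbf Z_j\Big)\mathbf g_i
\qquad\text{and}\qquad
\sum_i\mathbf M_{ij}\,\phi_i\mathbf g_i^\top.
$$

With the mask held fixed, the backward pass therefore needs the forward sums, $\sigma$ products with $\mathbf M^\top$, and $O(T\sigma)$ further work. The transpose of a definable relation or counting kernel is of the same kind. So it suffices to treat the forward pass and decoding below.

*Proof of Theorem 3.* Pool the distant states by profile, in time $O(T\sigma)$. The pooled entries have $O(\log T)$ bits. Apply Theorem 2 to each of the $\sigma$ coordinates. This produces, for every type $x$, the state

$$
\mathbf U_x=\sum_{j\le n}\mathbf C_{x,\operatorname{prof}(j)}\mathbf Z_j,
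$$

in total time $N\sigma\operatorname{polylog}T$.

The two triangular blocks are running sums. A recent query adds its type's state to the recent running sum and multiplies by its feature vector. This takes time $O(\sigma)$ and uses only the $|X|$ tabulated states and one running sum. ∎

*Proof of Theorem 4.* At each level, the current token belongs to exactly one block. If it lies in the first half, add its state to that block's profile table. When the first half ends, compute the type table by Theorem 2. If the token lies in the second half, read the entry for its type. Discard both tables when the block ends.

Every pair $j<i$ is a key–query pair of exactly one block. The states read by token $i$, together with $\mathbf Z_i$, therefore sum to $\sum_j\mathbf M_{ij}\mathbf Z_j$. No later token is used, so the procedure is a valid decoder.

Reads and writes cost $O(\sigma\log T)$ per token. Level $\ell$ has $T/2^{\ell+1}$ blocks, and each tabulation costs $2^\ell\sigma\operatorname{polylog}T$. Summing over levels gives the time bound. Only one block per level is active, which gives the cache bound. ∎

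*Proof of Theorem 5.* **Construction.** For each level-$\ell$ block, take $q=2^{\ell+1}$. Label its queries by distinct elements $x\in\mathbb F_q$ and its keys by distinct elements $y\in\mathbb F_q$. Independently for each block, choose a uniformly random $P\in\mathbb F_q[x,y]$ of degree less than $k$, and set

$$
\mathbf C_{xy}=\tfrac12\,\#\{z\in\mathbb F_q:z^2+z=P(x,y)\}.
$$

The map $z\mapsto z^2+z$ is additive with kernel $\{0,1\}$. Hence $\mathbf C_{xy}\in\{0,1\}$, and it equals $1$ for exactly half of the possible values of $P(x,y)$.

Given at most $k$ distinct points of $\mathbb F_q^2$, a product of at most $k-1$ linear factors vanishes at all of them except a chosen one. Evaluation at these points is therefore a surjective linear map on polynomials of degree less than $k$. The values of $P$ at the points are thus independent and uniform. Since the blocks are independent, the entries below the diagonal are $k$-wise independent unbiased bits.

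**Cost.** A representation of each field can be found once per level by exhaustive search, in total time $T\operatorname{polylog}T$. Sampling one polynomial takes time $\operatorname{poly}(k,\log T)$. Run the decoder of Theorem 4, tabulating with Theorem 1 for $D=c=1$ and $\Delta=k$. A level-$\ell$ block costs $2^\ell\sigma\operatorname{poly}(k,\log T)$, which gives the stated total.

**Shattering.** We use the following bound of Bellare and Rompel (1994). If $t\ge4$ is even and $S$ is a sum of $t$-wise independent variables in $[0,1]$ with mean $\mu$, then for $a>0$,

$$
\Pr[|S-\mu|\ge a]\le8\left(\frac{t\mu+t^2}{a^2}\right)^{t/2}.
$$

Let $d=\lfloor\Lambda-2\log_2\Lambda\rfloor-5$ and $t=2\Lambda^2$, with $T$ large. Fix $d$ keys in the first half and a pattern on them. Let $S$ count the rows in the second half that realize this pattern. Its summands are $t$-wise independent because $td\le k$, and its mean is

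$$
\mu=2^{\Lambda-1-d}\ge16\Lambda^2=8t.
$$

Taking $a=\mu$ gives $\Pr[S=0]\le8\cdot2^{-t}$. There are at most $(T/2)^d2^d\le2^{\Lambda^2}$ choices of keys and pattern. Claim 1 therefore fails with probability at most $8\cdot2^{-\Lambda^2}$.

**Additive circuits.** Consider the top-level block, a $T/2\times T/2$ matrix. By pairwise independence and Chebyshev's inequality, it has at least $T^2/16$ ones with probability $1-o(1)$. Since $k\ge4\Lambda^2$, the probability that it contains an all-ones $2\Lambda\times2\Lambda$ submatrix is at most

$$
(T/2)^{4\Lambda}\,2^{-4\Lambda^2}=2^{-4\Lambda}.
$$

The bound of Nechiporuk, Mehlhorn and Pippenger (see Jukna and Sergeev, 2013) states that a Boolean matrix with $w$ ones and no all-ones $(a+1)\times(a+1)$ submatrix needs at least $w/a^2$ wires in any addition-only circuit. A circuit for the whole mask gives one for the top-level block, by setting the last $T/2$ inputs to zero and keeping the last $T/2$ outputs. Claim 2 follows. ∎
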